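# Minimax Profile Leakage in Query Forgery: Random Forgery Is Within One Nat of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**—In query forgery, a user with profile $q$ over $n$ categories adds a fraction $\rho$ of forged queries with distribution $r$, and displays the profile $(1-\rho)q+\rho r$. We ask how little this can reveal about $q$ to an attacker who knows the strategy and observes only query frequencies. Leakage is the mutual information between the two profiles under the worst-case prior. For every $n$ and $\rho$, its minimum over all randomized strategies lies less than one nat below $(n-1)\ln(1/\rho)$, a value guaranteed by drawing $r$ uniformly at random without looking at $q$. The constant one is sharp, and the gap vanishes when $n\ln(1/\rho)\to\infty$. For finitely many queries, a Pólya urn is likewise within one nat of optimal. In contrast, if $\rho$ is too small for all users to match the population, a strategy that brings every user within $\varepsilon$ of the least Kullback-Leibler risk must leak on the order of $\ln(1/\varepsilon)$, with a coefficient that we determine.

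**Index Terms**—Fractional covering, mutual information, Pólya urn, privacy risk, query forgery.

## I. INTRODUCTION

In 2010, Peddinti and Saxena examined TrackMeNot, a browser add-on that hides a user's searches among automatically generated ones. They found that a search engine with a short history of the user's queries and standard classifiers could undo much of the protection [1]. A forgery tool is public software, so its designer must expect the attacker to know how it works.

This matters even when forged and authentic queries look alike. If the attacker can compute the frequencies of the forged queries, subtracting them recovers the user's interests.

### A. State of the Art in Profile Obfuscation

Rebollo-Monedero and Forné [2] measure privacy risk as the Kullback-Leibler (KL) divergence between the user's apparent profile and the population's distribution. They minimize it in closed form for each redundancy, that is, for each fraction of forged queries. The analysis has been extended to forgery combined with suppression [3]. Ye et al. [4] instead minimize the mutual information between individual authentic and observed queries.

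Balsa, Troncoso and Diaz [5] observed that the solution of [2] is deterministic and can be partly inverted. They proposed evaluating obfuscation by the mutual information between the real and observed *profiles*. We adopt their criterion. We know of no earlier determination of its optimal trade-off with redundancy.

Two general theories apply. Liao et al. [6] reduce leakage minimization under a hard distortion constraint to a fractional covering problem, which they solve for binary types. In convex geometry, Artstein-Avidan and Slomka [7, Thm. 1.7] bound fractional covering numbers by volume ratios, with an upper bound in the spirit of Rogers and Zong [8]. For $n$ categories and redundancy $\rho$, these tools place the least leakage between

$$
(n-1)\max\Big\{0,\ln\frac{1-\rho}{\rho}\Big\}\qquad\text{and}\qquad (n-1)\ln\frac1\rho .\tag{1}
$$

For fixed $\rho$ the two ends differ by a multiple of $n-1$, and for $\rho\ge1/2$ the lower one is zero.

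Related coverings arise in statistics. Tang [9] studies KL coverings of the simplex. Compton et al. [10] cover convex sets by exponentially many points that dominate each element up to a constant factor.

### B. Contribution and Organization of the Paper

We show that the upper end of (1) is correct to within one nat, for every $n$ and $\rho$. Thus, against a frequency-observing attacker and in the worst case over priors, optimization gains less than one nat over choosing the forged profile at random. We determine when this gap vanishes as $n$ grows, and prove a one-nat theorem for finitely many queries. We also compute, to within a bounded term, the leakage forced by near-optimality in the sense of [2].

Section II states the problem and Section III interprets the criterion. Section IV contains the theorems and their proofs. Section V gives examples, and Section VI concludes.

## II. FORMAL PROBLEM STATEMENT

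Fix $n\ge2$ categories and a redundancy $0<\rho<1$, and put $a=1-\rho$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. Inequalities between vectors are componentwise, and $|x|=\sum_i x_i$. Logarithms are natural.

As in [2], a user with profile $q\in\Delta$ and forged profile $r\in\Delta$ displays $s=aq+\rho r$. The profiles that this user can display are exactly the $s\in\Delta$ with $s\ge aq$. We call them *admissible* for $q$.

A *strategy* is a Markov kernel assigning to each $q$ a random admissible profile $S$. The draw is made once and then kept. The attacker knows the kernel and observes $S$, but does not see the user's random choices.

A *prior* is the law of the profile $Q$ of a randomly chosen user. The *leakage* of a strategy is the supremum of $I(Q;S)$ over priors. Define the *leakage-redundancy function*

$$
L(\rho)=\inf_{\text{strategies}}\ \sup_{\text{priors}}\ I(Q;S).
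$$

By *random forgery* we mean drawing $r$ uniformly from $\Delta$, independently of $q$. It requires no knowledge of the user or of the population.

## III. MUTUAL INFORMATION AS A MEASURE OF PROFILE LEAKAGE

### A. Inference and Guessing

Suppose that the attacker observes queries drawn i.i.d. from $S$. Their information about $Q$ is at most $I(Q;S)$, and tends to this value as their number grows. Leakage therefore measures what an arbitrarily patient attacker learns.

Each of our upper bounds comes from a strategy whose output laws are all dominated by $\nu/\beta$, for one probability measure $\nu$ and a constant $\beta$. The probability of correctly guessing any attribute of $Q$ then increases by a factor of at most $1/\beta$. So the upper bounds also hold for maximal leakage [11].

Each of our lower bounds uses a prior that does not depend on the strategy. It therefore holds even if the designer knows that prior.

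### B. Rate-Distortion Theory

The critical redundancy of [2], $\rho_{\rm crit}(q,s)=1-\min_i s_i/q_i$, is the least redundancy that turns $q$ into $s$. Admissibility means $\rho_{\rm crit}(q,s)\le\rho$. Hence $L$ is a worst-case rate-distortion function, with critical redundancy as a hard distortion measure. This gives a literal form to the analogy with rate-distortion theory noted in [2].

## IV. MINIMAX QUERY FORGERY

### A. Covering and Packing Bounds

We begin with the standard link between leakage and fractional covering (compare [6], [7]).

**Lemma 1:**

(i) Let $\nu$ be a probability measure with $\nu\{s:s\ge aq\}\ge\beta>0$ for every $q$. Drawing $S$ from $\nu$ conditioned on admissibility leaks at most $\ln(1/\beta)$.

(ii) Let $\mu$ be a finite measure on $\Delta$, of total mass $\|\mu\|>0$, with $\mu\{q:aq\le s\}\le\beta$ for every $s$. Under the prior $\mu/\|\mu\|$, every strategy has $I(Q;S)\ge\ln(\|\mu\|/\beta)$.

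*Proof:* For (i), $I(Q;S)\le \mathrm E\,D(P_{S|Q}\|\nu)\le\ln(1/\beta)$. For (ii), the event $\{aQ\le S\}$ has probability one under the joint law, and at most $\beta/\|\mu\|$ under the product of the marginals. Apply the data processing inequality to its indicator. ∎

The proof uses no property of the admissibility relation, so it will also apply to histograms.

### B. Near-Optimality of Random Forgery

**Theorem 2 (One nat):** For all $n\ge2$ and $0<\rho<1$,

$$
(n-1)\ln\frac1\rho-(n-1)\ln\frac n{n-1}\ \le\ L(\rho)\ \le\ (n-1)\ln\frac1\rho .\tag{2}
$$

The two sides differ by less than one. Random forgery leaks at most the right side. The left inequality is an equality at $\rho=1-1/n$, and $L(\rho)=0$ if and only if $\rho\ge1-1/n$.

*Proof:* The admissible set $aq+\rho\Delta$ has uniform measure $\rho^{n-1}$. Lemma 1(i), with $\nu$ uniform, gives the upper bound, and the resulting strategy is random forgery.

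If $\rho\ge1-1/n$, the uniform profile is admissible for every $q$, so $L(\rho)=0$. The left side of (2) is then nonpositive, and it is zero at $\rho=1-1/n$.

Suppose now that $\rho<1-1/n$, and put $b=n\rho/(n-1)\in(\rho,1)$. A *path* of length $j\ge1$ consists of labels $i_1,\dots,i_j\in\{1,\dots,n\}$ and levels

$$
1=\sigma_0>\sigma_1>\dots>\sigma_j,\qquad \sigma_{j-1}>b\ge\sigma_j\ge\rho .
$$

Its *endpoint* is $x=\sum_{l=1}^j(\sigma_{l-1}-\sigma_l)e_{i_l}$, so that $0<|x|\le a$.

Define a measure $\omega$ on paths by counting lengths and labels, and giving the levels the density $\prod_{l=1}^j\sigma_{l-1}^{-1}$. Integrating over the ordered levels $\sigma_1,\dots,\sigma_{j-1}\in(b,1)$ and over $\sigma_j\in[\rho,b]$ gives

$$
\|\omega\|=\sum_{j\ge1}n^j(b-\rho)\frac{(\ln(1/b))^{j-1}}{(j-1)!}=n(b-\rho)\,b^{-n}=b^{-(n-1)} .
$$

We claim that $\omega\{x\le s\}\le1$ for every $s\in\Delta$. Run the following Markov chain from $z=s$. Choose $(i,u)$ uniformly from

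$$
\{(i,u):1\le i\le n,\ 0<u\le z_i\},
$$

and replace $z$ by $z-ue_i$. Stop as soon as $|z|\le b$.

The displayed set has total length $|z|$. Hence every available step has density $1/|z|$, whatever the individual coordinates of $z$ are. Coordinates only decrease, so all steps of a path are available exactly when its endpoint satisfies $x\le s$. Consequently $\omega$, restricted to $\{x\le s\}$, is the law of the stopped chain restricted to the event that its last level is at least $\rho$. This proves the claim.

Let $\mu$ be the image of $\omega$ under $q=x/|x|$. Since $aq\ge x$, we have $\mu\{q:aq\le s\}\le1$ for every $s$. Lemma 1(ii) gives $L(\rho)\ge(n-1)\ln(1/b)>0$, which is the left side of (2). Finally, $(n-1)\ln(1+\frac1{n-1})<1$. ∎

The prior in this proof is a stopped variant of Sethuraman's stick-breaking construction [12]. The threshold $b$ maximizes $n(b-\rho)b^{-n}$, a calculation parallel to the one that produces $1/e$ in the secretary problem [13].

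The constant one is sharp for random forgery itself. Take $\rho=1-1/n$, where $L=0$, and let $Q$ be a uniformly chosen vertex. Given $S$, the posterior is uniform on the $T$ vertices $e_i$ with $S_i\ge1/n$. Moreover,

$$
\mathrm E\,T=1+(n-1)\Big(1-\frac1{n-1}\Big)^{n-1}\le1+\frac{n-1}e .
$$

Thus random forgery leaks at least $\mathrm E\ln(n/T)\ge\ln(n/\mathrm E\,T)\ge1-O(1/n)$.

Users could instead agree on a public list of decoy profiles, each user displaying an admissible one. Let $N(\rho)$ be the least size of a list that serves every $q$. This is the covering number of $\Delta$ at radius $\ln(1/a)$ in the divergence $\ln\max_i(q_i/s_i)$.

**Corollary 3 (Decoy profiles):** For an absolute constant $C$, and all $n$ and $\rho$,

$$
e^{-1}\rho^{-(n-1)}<N(\rho)\le C\,n\ln n\;\rho^{-(n-1)} .
$$

*Proof:* A strategy with $N$ outputs leaks at most $\ln N$, so Theorem 2 gives the lower bound.

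For the upper bound, we must cover $a\Delta$ by sets $s-\rho\Delta$. Any such set that meets $a\Delta$ has $s\in\Delta$. By [8], a convex body $U$ in dimension $D$ can be covered by $O(D\ln(D+1))\operatorname{vol}(U-V)/\operatorname{vol}(V)$ translates of a convex body $V$. Take $D=n-1$, $U=a\Delta$ and $V=-\rho\Delta$, for which the volume ratio is $\rho^{-(n-1)}$. ∎

### C. Finitely Many Queries

Now let the user have $k\ge1$ authentic queries, with histogram $x$, and add $f\ge1$ forged ones. The attacker sees only the combined histogram $y\ge x$, of total $k+f$. Define the minimax leakage $L_{k,f}$ about $x$ as before. Write $M(j)=\binom{j+n-1}{n-1}$ for the number of histograms of total $j$.

In *Pólya forgery*, after $j$ forged queries with histogram $z$, the next one falls in category $i$ with probability $(z_i+1)/(j+n)$. Every forged histogram of total $f$ then has probability $1/M(f)$.

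**Theorem 4 (Pólya forgery):** For all $n$, $k$ and $f$,

$$
\ln\frac{M(k+f)}{M(f)}-1<L_{k,f}\le\ln\frac{M(k+f)}{M(f)},
$$

and Pólya forgery leaks at most the right side.

*Proof:* The upper bound is Lemma 1(i), with $\nu$ uniform on histograms of total $k+f$.

Put $m=1+\lfloor f/n\rfloor$. If $m>k$, then $kn\le f$, and

$$
\frac{M(k+f)}{M(f)}\le\Big(1+\frac{n-1}{f+1}\Big)^k<e,
$$

so the lower bound is trivial. Assume $m\le k$.

Consider labeled paths as in Theorem 2, now with integer levels

$$
k+f=\sigma_0>\dots>\sigma_j,\qquad\sigma_{j-1}\ge f+m>\sigma_j\ge f,
$$

and weights $\prod_{l=1}^j\sigma_{l-1}^{-1}$. Each endpoint has total at most $k$. Increase it by any fixed rule to a histogram of total $k$.

Starting from $z=y$, run the chain that chooses uniformly among the $|z|$ integer pairs $(i,u)$ with $1\le u\le z_i$, and subtracts $ue_i$. Stop when $|z|<f+m$. A path whose endpoint is at most $y$ is followed with probability equal to its weight. These paths therefore have total weight at most one, and increasing the endpoints preserves this bound.

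Summing over the last level, the set of intermediate levels and the labels, all paths together have weight

$$
W=\frac{mn}{k+f}\prod_{\sigma=f+m}^{k+f-1}\Big(1+\frac n\sigma\Big).
$$

By Lemma 1(ii), $L_{k,f}\ge\ln W$. On the other hand,

$$
\frac{M(k+f)}{M(f)}=\frac{f+n}{k+f}\prod_{\sigma=f+1}^{k+f-1}\Big(1+\frac n\sigma\Big).
$$

With $v=n/(f+n)$, it follows that

$$
\frac{W\,M(f)}{M(k+f)}=mv\prod_{\sigma=f+1}^{f+m-1}\frac\sigma{\sigma+n}\ \ge\ mv(1-v)^{m-1}.
$$

Our choice of $m$ gives $1/(m+1)<v\le1/m$, and the last expression increases with $v$ on $[0,1/m]$. It is therefore at least $(m/(m+1))^m>1/e$. ∎

### D. Asymptotic Exactness

Return to the model of Section II, and define

$$
G=(n-1)\ln\frac1\rho-L(\rho),\qquad t=n(1-\rho).
$$

**Theorem 5 (Vanishing gap):**

(i) $G\le C\sqrt{(\ln t)/t}$ for $t\ge2$, where $C$ is an absolute constant.

(ii) $G\to0$ along every sequence of pairs $(n,\rho)$ with $n\ln(1/\rho)\to\infty$.

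(iii) If $n\to\infty$ and $t\to t_0\in(0,\infty)$, then $\liminf G>0$.

Clearly $G\to0$ when $n\ln(1/\rho)\to0$ as well. For many categories, then, a gap survives only when $1-\rho$ is of order $1/n$.

The prior below is suggested by the optimal input of the additive exponential-noise channel, which mixes an atom at zero with an exponential law [14]. The main difficulty is to bound its mass uniformly over all apparent profiles, including atypical ones.

*Proof:* We prove (i) in four steps. Since $G<1$, we may assume that $t$ is large. Let $2/t\le\varepsilon\le1/20$, and set

$$
\theta=\varepsilon/a,\qquad\varphi(u)=1+\theta(1-e^{-u}),\qquad\psi(u)=\min\{2,\varphi(u)\}.
$$

*Step 1: The prior.* Form a set $A$ by including one uniformly chosen category, and then each other category independently with probability $a$. Let $K=|A|$. Take independent standard exponential variables $\xi_i$ for $i\in A$, and put $\xi_i=0$ otherwise. Define

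$$
\Gamma=\sum_i\xi_i,\qquad Q=\xi/\Gamma,\qquad x=aQ,\qquad c=\rho/\Gamma,\qquad\Lambda=\sum_{i\in A}\ln\psi(x_i/c).
$$

A given set $A$ has probability $(K/n)a^{K-1}\rho^{n-K}$. Given $A$, the variable $\Gamma$ has the gamma law of shape $K$. Independently of $\Gamma$, the vector $x$ is uniform on $\{x\in\mathbb R_+^A:|x|=a\}$.

On this face, let $dx$ be Lebesgue measure in any $K-1$ coordinates, or a unit mass if $K=1$. Multiplying the three densities, the law of $(A,c,x)$ is

$$
\rho^{n-1}\,\frac{K\Gamma}n\,d\omega,\qquad\text{where}\quad d\omega=c^{-K}e^{-\rho/c}\,dc\,dx\tag{3}
$$

and $\omega$ includes a sum over nonempty sets $A$.

Let $\mathcal T$ be the event

$$
K\le(1+\varepsilon)t,\qquad|\Gamma-t|\le\varepsilon t,\qquad\Lambda\ge(\varepsilon-2\varepsilon^2)t .
$$

Given the initially chosen category, each of $K$, $\Gamma$ and $\Lambda$ is a sum of independent terms. We have $\mathrm EK=\mathrm E\Gamma\in[t,t+1]$. By Bernstein's inequality [15], the first two conditions fail with total probability at most $3e^{-\kappa\varepsilon^2t}$, for an absolute $\kappa\in(0,1/8]$.

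For $i\in A$, note that $x_i/c=a\xi_i/\rho$. The variable $V=\theta(1-e^{-a\xi_i/\rho})$ satisfies

$$
\mathrm EV=\varepsilon,\qquad\mathrm EV^2=\frac{2\varepsilon^2}{1+a},\qquad V-\frac{V^2}2\le\ln\min\{2,1+V\}\le V.
$$

Hence $\mathrm E\Lambda\ge(\varepsilon-\varepsilon^2)t$, and the second moments of the terms of $\Lambda$ sum to at most $4\varepsilon^2t$. A sum of independent nonnegative variables $Z_i$ falls $u$ below its mean with probability at most $\exp(-u^2/(2\sum_i\mathrm EZ_i^2))$ [15]. Taking $u=\varepsilon^2t$, we conclude that

$$
\mathrm P(\mathcal T)\ge1-4e^{-\kappa\varepsilon^2t}.\tag{4}
$$

*Step 2: An exact identity.* Fix $s\in\Delta$, and let $J=\sum_{i\in A}(s_i-x_i)/c$. We claim that

$$
\int_{x\le s}J\,d\omega=1.\tag{5}
$$

Take independent standard exponentials $E_1,\dots,E_n$. There is exactly one $c>0$ with $\sum_i(s_i-cE_i)_+=a$. Put $x_i=(s_i-cE_i)_+$, and let $A$ be the support of $x$.

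For fixed $A$, the map $(c,x)\mapsto(E_i)_{i\in A}=((s_i-x_i)/c)_{i\in A}$ is injective where $J>0$. Its Jacobian is $Jc^{-K}$, as one sees by replacing one of the $E_i$ by their sum $(\sum_{i\in A}s_i-a)/c$.

The density of these $E_i$, multiplied by the probability that $E_i\ge s_i/c$ for all $i\notin A$, is $e^{-(1-a)/c}=e^{-\rho/c}$. Thus $J\,d\omega$ on $\{x\le s\}$ is the law of the triple just constructed, which proves (5).

*Step 3: Small values of $J$.* For every $c>0$, we claim that

$$
\sum_A\int_{x\le s}c^{-K}e^{-\rho/c}\,e^{\Lambda-\theta J}\,dx\le\frac2{ac}.\tag{6}
$$

The integrand factors over the coordinates into the following measures on $[0,s_i]$:

$$
\eta_i=e^{-s_i/c}\,\delta_0+c^{-1}e^{-(1+\theta)(s_i-x_i)/c}\,\psi(x_i/c)\,dx_i .
$$

The function $e^{(1+\theta)u}\varphi(u)$ is the derivative of $e^{(1+\theta)u}(1-e^{-u})$. So $\eta_i$ would have mass exactly one with $\varphi$ in place of $\psi$, and it has mass at most one as defined. Its continuous part has density at most $2/c$.

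Insert the factor $1=\sum_i x_i/a$ in (6). In the $i$th term, treat $x_i$ as the coordinate determined by $|x|=a$. The product of $x_i$ and its density is at most $2s_i/c$, and the other coordinates integrate to at most one. Summing over $i$ proves (6).

*Step 4: Conclusion.* Put $J_0=(1-5\varepsilon)at$. By (5),

$$
\omega\{x\le s,\ J\ge J_0\}\le1/J_0 .
$$

On $\mathcal T\cap\{J<J_0\}$ we have $\Lambda-\theta J\ge3\varepsilon^2t$. Also, $\mathcal T$ confines $c$ to an interval on which $\int dc/c\le1$. By (6),

$$
\omega(\mathcal T\cap\{x\le s,\ J<J_0\})\le\frac2a\,e^{-3\varepsilon^2t}.
$$

Finally, $K\Gamma/n\le(1+\varepsilon)^2at$ on $\mathcal T$. Substituting in (3), we obtain, for every $s$,

$$
\mathrm P(\mathcal T,\ aQ\le s)\le\rho^{n-1}(1+\varepsilon)^2\Big(\frac1{1-5\varepsilon}+2te^{-3\varepsilon^2t}\Big).
$$

Choose $\varepsilon^2=(\ln t)/(\kappa t)$, and apply Lemma 1(ii) to the law of $Q$ restricted to $\mathcal T$. Together with (4), this gives $G=O(\varepsilon)$ and proves (i).

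For (ii), the set $\{q:aq\le s\}$ lies in a reflected copy of $\Delta$ scaled by $\rho/a$. The uniform prior therefore gives $G\le(n-1)\ln(1/a)$. Every subsequence has a further subsequence on which $t$ either tends to infinity or is bounded. In the first case, (i) applies. In the second, $n\ln(1/\rho)\le t/\rho$ forces $\rho\to0$. Then $n=t/a$ is bounded, and $(n-1)\ln(1/a)\to0$.

For (iii), choose $\gamma>0$ so small that $(1+\gamma)(1-e^{-t_0/(1+\gamma)})<1$. With $E_i$ independent standard exponentials, let

$$
Y_i=\min\{a,(1+\gamma)E_i/n\}.
$$

The sum $|Y|$ has mean $(1+\gamma)(1-e^{-t/(1+\gamma)})$ and variance $O(1/n)$. Hence $|Y|\le1$ with probability $1-O(1/n)$. In that event, increase $Y$ to a point of $\Delta$, and otherwise output a fixed point of $\Delta$. Call the resulting law $\nu$.

For every $q$ we have $\mathrm P(Y\ge aq)=e^{-t/(1+\gamma)}$, so $\nu\{s\ge aq\}\ge e^{-t/(1+\gamma)}-O(1/n)$. Lemma 1(i) gives $\limsup L\le t_0/(1+\gamma)$, whereas $(n-1)\ln(1/\rho)\to t_0$. ∎

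### E. Low-Risk Case

We now compare leakage with the criterion of [2]. Fix a strictly positive population distribution $p$. Let $R_q(\rho)$ be the minimum of $D(s\|p)$ over the profiles admissible for $q$. Let $L_\varepsilon(\rho)$ be the least leakage among strategies satisfying

$$
\mathrm E[D(S\|p)\mid Q=q]\le R_q(\rho)+\varepsilon\qquad\text{for every }q.
$$

If $\rho\ge1-\min_ip_i$, everyone can display $p$ and nothing leaks. The remaining case is as follows, where $p(A)=\sum_{i\in A}p_i$.

**Theorem 6 (Leakage at low risk):** Suppose that $\rho<1-\min_ip_i$, and let $d=\max\{|A|:p(A)<1-\rho\}$. As $\varepsilon\to0$,

$$
L_\varepsilon(\rho)=d\ln(1/\varepsilon)+O(1),
$$

where the bounded term depends on $p$ and $\rho$. In particular, the exact minimizer of the KL risk has infinite leakage.

*Proof:* For $x\ge0$ with $|x|<1$, let $\lambda(x)\in[1-|x|,1]$ be the unique solution of $\sum_i\max\{x_i,\lambda p_i\}=1$. The solution of [2] is $s_i^*=\max\{aq_i,\lambda p_i\}$ with $\lambda=\lambda(aq)$. Indeed, for admissible $s$, expanding the divergences gives

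$$
D(s\|p)-D(s^*\|p)=D(s\|s^*)+\sum_{i:\,aq_i>\lambda p_i}(s_i-aq_i)\ln\frac{aq_i}{\lambda p_i},\tag{7}
$$

and every term on the right is nonnegative.

For the lower bound, choose $A$ with $|A|=d$, and $\kappa>0$ with $e^\kappa p(A)<a$. Let $(Q_i)_{i\in A}$ be uniform on a small cube, of side $\ell$, on which $aq_i\ge e^\kappa p_i$ and $\sum_{i\in A}q_i\le1$. Put the remaining mass on a fixed category outside $A$.

Since $\lambda\le1$, (7) shows that $Z=\sum_{i\in A}(S_i-aQ_i)$ has mean at most $\varepsilon/\kappa$. Apply the Donsker-Varadhan inequality to the function equal to $-Z/\varepsilon$ on admissible pairs and to $-\infty$ elsewhere. Under the product of the marginals, its exponential has mean at most $(\varepsilon/(a\ell))^d$. Hence

$$
I(Q;S)\ge d\ln(a\ell/\varepsilon)-1/\kappa .
$$

For the upper bound, take a small $\delta\le\rho/(2n)$. Round each $aq_i$ up to a multiple $x_i$ of $\delta$, and display $S_i=\max\{x_i,\lambda(x)p_i\}$. This profile is admissible.

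Since $\lambda(x)\le\lambda(aq)$, we have $S_i\le s_i^*+\delta$, and so $\|S-s^*\|_1\le2n\delta$. Both profiles are at least $\rho p/2$, and $D(\cdot\|p)$ is Lipschitz on that region. The excess risk is therefore $O(\delta)$, uniformly in $q$.

It remains to count the outputs. Each is determined by the set $B=\{i:x_i>\lambda(x)p_i\}$ and the values $(x_i)_{i\in B}$. Since $\lambda(x)\le1$,

$$
p(B)\le1-\lambda(x)(1-p(B))=\sum_{i\in B}x_i\le a+n\delta .
$$

There are finitely many sets $B$, so for small $\delta$ this forces $p(B)\le a$.

If $p(B)<a$, then $|B|\le d$, and there are $O(\delta^{-d})$ choices. If $p(B)=a$, the display gives $\lambda(x)\ge1-n\delta/\rho$. Then $x_i\ge p_i-O(\delta)$ on $B$, while $\sum_{i\in B}x_i\le p(B)+n\delta$. Thus $x_i=p_i+O(\delta)$ on $B$, which leaves $O(1)$ choices.

The strategy has $O(\delta^{-d})$ outputs in all. Taking $\delta$ to be a small multiple of $\varepsilon$ completes the proof. ∎

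## V. SIMPLE EXAMPLES

### A. Two Categories

For $n=2$, the admissible values of $s_1$ form a closed interval of length $\rho$ in $[0,1]$. With $j=\lceil1/\rho\rceil-1$, the points $\rho,2\rho,\dots,j\rho$ meet every such interval. There are also $j$ pairwise disjoint such intervals. Hence

$$
L(\rho)=\ln(\lceil1/\rho\rceil-1).
$$

Unlike the privacy-redundancy function of [2], this function is neither convex nor continuous. It meets the lower bound of (2) at $\rho=1/2$.

### B. Three or More Categories

Take the example $p=(5/12,1/3,1/4)$ and $q=(1/6,1/3,1/2)$ of [2], with $\rho=1/8$. The KL-optimal apparent profile is $s^*=(13/48,7/24,7/16)$.

The attacker sees that $s_i^*/p_i$ exceeds its minimum in the last two categories, which therefore contain no forged queries. Dividing those two entries by $7/8$ gives $q_2$ and $q_3$, and with them all of $q$.

Here $d=2$, so relaxing KL optimality by $\varepsilon$ still leaks $2\ln(1/\varepsilon)+O(1)$. Random forgery leaks at most $2\ln8\simeq4.16$ nats, and no strategy can guarantee less than $2\ln(16/3)\simeq3.35$.

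For $n=1000$ and $\rho=1/2$, the bounds (1) give only $0\le L<692.5$. Theorem 2 gives $691.4<L<692.5$.

## VI. CONCLUDING REMARKS

Against an attacker who knows the strategy and observes query frequencies, the worst-case leakage of optimal forgery is $(n-1)\ln(1/\rho)$ to within one nat. Doubling the redundancy therefore saves about one bit per category. A user can come within one nat of the optimum by forging from a secret, uniformly random profile or, for finitely many queries, from a Pólya urn.

This goal conflicts with that of resembling the population. The exact minimizer of the KL risk leaves some categories untouched, and so discloses their probabilities. Theorem 6 measures how much of this disclosure persists under approximate minimization.

Our guarantees are minimax. For a particular prior, such as one concentrated on a few known user types, a tailored strategy may do much better. We have also not treated attackers who exploit the order, timing or wording of queries. The exact value of $L(\rho)$ for general $n$, within the one-nat interval established here, remains open.
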